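# A ONE-POTENTIAL PROOF OF TWO-STAGE CONVERGENCE IN SOFTMAX-ATTENTION IN-CONTEXT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-layer softmax attention learns in-context regression in two stages: it finds the context tokens that match the query, and then it suppresses the rest. A recent paper determines the length of both stages for nonlinear tasks over correlated prototypes. Its proof uses a separate potential for each stage and handles random prompts through the event that all class counts are close to their means. We prove the same result with one potential and no concentration argument. The potential grows by a nearly constant amount at every step of both stages, and Jensen's inequality replaces the random prompt by a deterministic one. The shorter proof allows larger steps and shorter prompts, and for balanced prompts it gives the training time to within five percent plus one step. We also derive the same paper's three convergence theorems for more general geometry.

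## 1 INTRODUCTION

In-context learning is the ability of a trained transformer to infer a task from examples in its prompt (Brown et al., 2020). Huang et al. (2024) showed how gradient descent produces this ability in a softmax layer with linear tasks and orthonormal features. Anonymous (2026), cited below as GDT, treats nonlinear tasks and $K$ correlated prototypes. Its central result is a two-stage law for symmetric geometry. With the other parameters fixed, loss $\epsilon$ is reached under random prompts in $O(K^2+K/\epsilon)$ steps (GDT Theorem 4). Under balanced prompts, each stage has matching bounds, and two thresholds decide in which stage the target is met (GDT Theorem 5). We take this pair of statements as the main theorem.

Most of the existing proof is spent on the distinction between the two stages and on the distinction between typical and atypical prompts. This suggests two questions.

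**Q1:** Can one estimate cover both stages?

**Q2:** Can random prompts be treated without controlling the class counts?

Both answers are yes.

- *One potential measures training time.* An explicit function of the attention log-odds advances at a nearly constant rate. The two stage laws follow from two changes of variable in that function.
- *Random prompts are handled by a single deterministic prompt.* The gradient is the query-class frequency times a convex function of that frequency. Jensen's inequality therefore bounds its mean from below using only two moments.
- *The potential also applies beyond symmetry.* We recover GDT Theorems 1–3, so all five of its convergence theorems are proved here. For GDT Theorem 2, one entrywise bound replaces the boundary analysis.

No result of GDT is assumed. The whole proof of the main theorem is Appendix B.

## 2 PROBLEM SETUP

**Model.** Let $K\ge2$, and let the prototypes $V=(v_1,\dots,v_K)$ have Gram matrix $G=V^\top V\succ0$. A prompt has $N$ context tokens, of which a fraction $w_j$ equal $v_j$. The query is $v_k$ with probability $p_k>0$. The task $f$, the context, and the query are independent. The prediction is

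$$
\widehat y=\sum_j\pi_{j|k}f(v_j),\qquad \pi_{j|k}=\frac{w_je^{S_{jk}}}{\sum_r w_re^{S_{rk}}},\qquad S=V^\top QV. \tag{1}
$$

We run gradient descent in $Q$ on $\mathcal L=\frac12\mathbb E(\widehat y-f(v_k))^2$ with step $\eta>0$, starting at $Q=0$ except where noted. Put $T_\epsilon=\inf\{t:\mathcal L_t\le\epsilon\}$.

**Loss and update.** Let $P=I-\mathbf 1\mathbf 1^\top/K$, $F=(f(v_j))_j$, $\Sigma=\mathbb E[PFF^\top P]$, and $a_k=\pi_{\cdot|k}-e_k$. Since $a_k\perp\mathbf 1$, the residual is $a_k^\top PF$. With $H=\nabla_S\mathcal L$, the chain rule gives $\nabla_Q\mathcal L=VHV^\top$. Hence

$$
\mathcal L=\frac12\sum_kp_k\,\mathbb E_w[a_k^\top\Sigma a_k],\qquad S_{t+1}=S_t-\eta\,GH_tG. \tag{2}
$$

Adding a constant to a column of $S$ leaves (1) unchanged, so $\mathbf 1^\top H=0$.

**Symmetric setting.** Sections 3–5 assume $G=\gamma I+\rho\mathbf 1\mathbf 1^\top$, $\Sigma=\sigma^2P$ with $\sigma>0$, and $p_k=1/K$. Prompts are either *balanced*, meaning $w_j=1/K$, or *random*, meaning that the context classes are i.i.d. uniform. The effective step is

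$$
\beta=\eta\sigma^2\gamma^2\frac{K}{(K-1)^2}.
$$

GDT assumes

$$
\eta\sigma^2\gamma^2\le\tfrac16, \tag{3}
$$

which gives $\beta\le1/3$. For random prompts it also assumes, for some $0<\zeta\le1/2$,

$$
2Ke^{-\zeta^2N/(3K)}\le\tfrac1{100}\min\{1/K,\ \epsilon/\sigma^2\}. \tag{4}
$$

## 3 EXACT REDUCTION AND A SINGLE POTENTIAL

Symmetry confines training to a line, as GDT observed. Let $W=w_k$ be the fraction of the context in the query's class, and define

$$
U(d,w)=\frac{1-w}{1+(e^d-1)w},\qquad g(d,w)=\big(1-U(d,w)\big)\,U(d,w)^2 .
$$

**Lemma 1 (Scalar reduction).** *The iterates are $S_t=d_tP$, where $d_0=0$ and*

$$
\mathcal L_t=\frac{\sigma^2}{2}\mathbb E\big[\kappa\,U(d_t,W)^2\big],\qquad d_{t+1}=d_t+\frac{\eta\sigma^2\gamma^2}{K-1}\,\mathbb E\big[\kappa\,g(d_t,W)\big]. \tag{5}
$$

*Here $\kappa\in[\frac K{K-1},2]$ depends only on the prompt, and it equals $\frac K{K-1}$ for balanced prompts.*

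See Appendix B.1. We measure progress by the log-odds $s$ of attending to the query's class. Set

$$
\alpha(s)=\frac{e^s}{1+e^s},\qquad u=1-\alpha,\qquad \phi=\alpha u^2,
$$

so that $g(d,w)=\phi\big(d+\log\frac w{1-w}\big)$ for $0<w<1$. Travel time is the integral of reciprocal speed, which leads to the increasing function

$$
\Psi(s)=-e^{-s}+3s+3e^s+\tfrac12e^{2s},\qquad \Psi'(s)=e^{-s}(1+e^s)^3=\frac1{\phi(s)}. \tag{6}
$$

**Lemma 2 (Constant progress).** *For all real $s$ and all $b>0$,*

$$
b\,e^{-b/3}\le\Psi\big(s+b\phi(s)\big)-\Psi(s)\le b\,e^{b/3}. \tag{7}
$$

*In particular, the increment lies in $[b/2,2b]$ when $b\le2$.*

See Appendix B.2. Since $\Psi$ is increasing, the lower bound holds for every step of length at least $b\phi(s)$. A convergence proof thus needs only a lower bound on the gradient.

GDT follows the odds $R=e^{-s}$ during routing ($s\le0$) and the quantity $Y=u^{-2}$ during refinement ($s\ge0$). By (6),

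$$
-\frac{d\Psi}{dR}=u^{-3}\in[1,8]\quad(s\le0),\qquad \frac{d\Psi}{dY}=\frac1{2\alpha^2}\in[\tfrac12,2]\quad(s\ge0). \tag{8}
$$

Lemma 2 therefore contains both stage laws.

## 4 GLOBAL CONVERGENCE UNDER RANDOM PROMPTS

The two expectations in (5) can be bounded directly from the binomial law of $NW$.

**Lemma 3 (Binomial averages).** *Let $N\ge2$, $d\ge0$, and $\bar w=\frac{N+K-1}{KN}$. For random prompts,*

$$
\mathbb E\,g(d,W)\ge\frac N{N+K-1}\,g(d,\bar w), \tag{9}
$$

$$
\mathbb E\,U(d,W)^2\le(1-1/K)^N+6K^2e^{-2d}. \tag{10}
$$

See Appendix B.3. Inequality (9) supplies the lower bound that Lemma 2 requires, and (10) converts progress in $d$ into a bound on the loss.

**Theorem 1 (Random prompts; contains GDT Theorem 4).** *Let prompts be random, $N>K$, and $\beta\le4$. For every $\epsilon>0$,*

$$
\mathcal L_t\le\sigma^2(1-1/K)^N+\frac\epsilon2\qquad\text{for all}\quad t\ge\frac{16K^2}{\eta\sigma^2\gamma^2}+\frac{384K}{\eta\gamma^2\epsilon}. \tag{11}
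$$

*Conditions (3) and (4) imply these hypotheses and give*

$$
T_\epsilon\le384\Big(\frac{K^2}{\eta\sigma^2\gamma^2}+\frac K{\eta\gamma^2\epsilon}\Big). \tag{12}
$$

See Appendix B.4. The other forms of (12) in GDT are the substitutions $\gamma=\Delta^2/2$ and $\sigma^2=c_f^2L^2\Delta^2$, where $\Delta$ is the prototype distance, $L$ the Lipschitz constant, and $c_f$ the contrast fraction.

Besides $N>K$, our only demand on the prompt length for reaching $\epsilon$ is $\sigma^2(1-1/K)^N\le\epsilon/2$. This is necessary up to a factor of four in $\epsilon$. Indeed, as GDT notes, prompts that miss the query's class contribute at least $\frac{\sigma^2}2(1-1/K)^N$ to the loss.

## 5 THE ACCURACY REGIMES

For balanced prompts, both sides of (7) apply. Let $T_{\mathrm I}$ be the first time the query's class receives attention at least $1/2$, and put

$$
s_0=-\log(K-1),\qquad q=\frac{\sigma^2}\epsilon,\qquad q_{\rm init}=\frac{2K}{K-1},\qquad q_{\rm tail}=\frac{8(K-1)}K .
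$$

For $q>q_{\rm init}$, define $s_\epsilon$ by $u(s_\epsilon)^{-2}=Y_\epsilon:=\frac{Kq}{2(K-1)}$, and let $R_\epsilon=e^{-s_\epsilon}$.

**Theorem 2 (Regimes; contains GDT Theorem 5).** *Let prompts be balanced, $K\ge3$, and $\beta\le2$.*

*(a) $T_\epsilon=0$ exactly when $q\le q_{\rm init}$.*

*(b) If $q_{\rm init}<q\le q_{\rm tail}$, then $T_\epsilon\le T_{\mathrm I}$ and*

$$
\max\Big\{1,\frac{K-1-R_\epsilon}{2\beta}\Big\}\le T_\epsilon\le\frac{16(K-1-R_\epsilon)}\beta+1. \tag{13}
$$

*The case $q=q_{\rm tail}$, where $R_\epsilon=1$, bounds $T_{\mathrm I}$ itself.*

*(c) If $q>q_{\rm tail}$, then $R_\epsilon<1$ and*

$$
\frac{Y_\epsilon-4}{4\beta}-1\le T_\epsilon-T_{\mathrm I}\le\frac{4(Y_\epsilon-4)}\beta+1,\qquad \frac{Y_\epsilon-4}\beta=\frac{K-1}{2\eta\gamma^2\epsilon}\Big(1-\frac{q_{\rm tail}}q\Big). \tag{14}
$$

*These bounds have the same order once $Y_\epsilon-4\ge8\beta$.*

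*(d) If $q>q_{\rm init}$, then*

$$
e^{-\beta/3}\,T_*\le T_\epsilon\le e^{\beta/3}\,T_*+1,\qquad T_*=\frac{\Psi(s_\epsilon)-\Psi(s_0)}\beta. \tag{15}
$$

See Appendix B.5. The lower bound in (14) has $4\beta$ where GDT has $7\beta$. Part (d) is additional and gives one formula for both stages. Under (3) and $K\ge3$ we have $\beta\le1/8$, so its factors are within five percent of one.

## 6 CONVERGENCE BEYOND SYMMETRY

This section is not needed for the main theorem. Fix a profile $w$ with positive entries, and write $\alpha_k=\pi_{k|k}$. Let $\lambda_\perp$ and $\lambda_{\perp,\max}$ be the minimum and maximum of $x^\top Gx$ over unit vectors $x\perp\mathbf 1$, and put $\omega=\lambda_\perp\lambda_{\min}(G)$. A class has *majority* when $\alpha_k\ge1/2$.

**Theorem 3 (Descent; contains GDT Theorem 1).** *Let $\lambda P\preceq\Sigma\preceq\Lambda P$ with $\lambda>0$, and let $\eta\le1/(6\Lambda\|G\|_{\rm op}^2)$. From any initialization,*

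$$
\mathcal L_t-\mathcal L_{t+1}\ge\frac\eta2\operatorname{tr}(H_t^\top GH_tG)\ge\frac{2\eta\omega}{K-1}\Big(\min_k\alpha_k^{(t)}\Big)^2\mathcal L_t^2 . \tag{16}
$$

*If $\mathcal L_{t_0}\le p_{\min}\lambda/8$, every class has majority from $t_0$ on. Whenever every class has majority from $t_0$ on, any $\epsilon\in(0,\mathcal L_{t_0})$ is reached within $\lceil\frac{2(K-1)}{\eta\omega}(\epsilon^{-1}-\mathcal L_{t_0}^{-1})\rceil$ more steps. If $H_t\mathbf 1=0$ for all $t$, these bounds hold with $\lambda_\perp^2$ in place of $\omega$.*

The next two theorems assume balanced prompts, $\Sigma=\sigma^2P$, and zero initialization.

**Theorem 4 (Small correlations; contains GDT Theorem 2).** *Suppose $G_{kk}=1$, $|G_{jk}|\le\bar\rho\le p_{\min}/(9K)$ for $j\ne k$, and $\eta\le1/(6\sigma^2\|G\|_{\rm op}^2)$. Then each diagonal score remains maximal in its column, so $\alpha_k\ge1/K$. With $c_R=\frac{2\eta\omega}{K^2(K-1)}$,*

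$$
\mathcal L_{t+1}\le\mathcal L_t-c_R\mathcal L_t^2,\qquad \mathcal L_t\le(\mathcal L_0^{-1}+c_Rt)^{-1},\qquad \omega\ge(17/18)^2 .
$$

*Every class has majority from step $\lceil32(K-2)/(\eta\sigma^2p_{\min})\rceil$ on, so the time bound of Theorem 3 applies from that step.*

**Theorem 5 (Transitive geometry; contains GDT Theorem 3).** *Let $G=\gamma I+\rho\mathbf 1\mathbf 1^\top+E$, with $\gamma>0$ and $E$ symmetric with zero diagonal, be invariant under a transitive group of class permutations. Suppose that*

$$
c:=\gamma^{-1}\max_k\sum_j|E_{kj}|\le\tfrac15,\qquad p_k=\frac1K,\qquad \eta\le\frac K{6\sigma^2\lambda_{\perp,\max}^2},
$$

*and put $\theta=1-4c-2c^2$. Then each gap $S_{kk}-S_{jk}$, $j\ne k$, is strictly increasing in $t$. From step $\lceil16K(K-2)/(\theta\eta\sigma^2\gamma^2)\rceil$ on, every class has majority and $\mathcal L_{t+1}\le\mathcal L_t-\frac{\eta\lambda_\perp^2}{2(K-1)}\mathcal L_t^2$.*

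Appendix C proves all three. In Theorems 4 and 5, each log-odds gains at least a fixed multiple of $\phi$ until majority, and Lemma 2 turns this into a routing time.

## 7 NUMERICAL COMPARISON

We ran no new experiments. The table evaluates the closed form (15) at parameters from GDT Tables 2 and 3 and compares it with the stopping times reported there.

| $K$ | $q$ | $\beta$ | $T_*$ | Reported $T_\epsilon$ |
|---|---|---|---|---|
| 4 | 4 | 0.0011664 | 3,761.9 | 3,762 |
| 4 | 24 | 0.0069984 | 3,101.1 | 3,101 |
| 32 | 32 | 3.2/961 | 17,455.2 | 17,456 |
| 32 | 256 | 3.2/961 | 40,456.9 | 40,457 |

## 8 RELATED WORK

**Training dynamics.** For orthonormal features with nearly uniform frequencies and $N\ge\mathrm{poly}(K)$, Huang et al. (2024) bound the excess loss at the rate (12) with additional logarithmic factors. Li et al. (2025) study Lipschitz tasks. Both papers proceed phase by phase and use a concentration event for the counts. GDT is the closest work. The setting, the theorems reproved here, the identity (2), and the scalar reduction are taken from it. Our proofs of Theorems 3 and 5 shorten its arguments but keep their outline, and Theorem 4 uses its invariant region.

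**Techniques.** Counting iterations by integrating reciprocal speed is classical. It gives an approximate solution of Abel's functional equation (see Szekeres, 1998), and it underlies variable drift analysis (Johannsen, 2010). Tsiolis et al. (2026, Lemma E.2) compute gradient-flow hitting times for a softmax classifier with squared loss. Up to a constant and a change of variable, $\Psi$ appears in GDT equation (143), where it describes the small-step limit of refinement but plays no part in the convergence proofs. Size biasing is standard, as is the negative moment behind (10) (see Chao & Strawderman, 1972). Combining smoothness with a gradient bound weighted by the target probability, as in (16), follows Mei et al. (2020). Our contribution is to base the discrete analysis on (7) and (9), together with the short invariance argument for Theorem 4.

## 9 CONCLUSION AND LIMITATIONS

After the scalar reduction, the two-stage law follows from one estimate on $\Psi$ and two binomial averages. We keep the model of GDT, with one layer, fixed prototypes, noiseless labels, and population gradients. As in its Theorem 4, the result for random prompts is an upper bound. We do not revisit its trapping example, its nuisance-invariance theorem, or its auxiliary propositions, and its conjecture of a constant correlation budget for arbitrary geometry is not addressed here.

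## A OVERVIEW OF THE APPENDIX

Appendix B proves the main theorem, and Appendix C proves the results of Section 6. The table lists the parts of the earlier proofs that are replaced.

| Ingredient in GDT | Replacement |
|---|---|
| Estimates for each stage, made for balanced and again for random counts (E.4, F.1) | Lemma 2 |
| Concentration event, two-sided drift comparison, and a stopping rule to absorb atypical prompts (E.3) | Jensen's inequality (9) |
| Two-sided comparison with the balanced loss (Lemma 9) | The moment bound (10) |
| Boundary projection and separate error estimates for invariance and routing (D.6) | The single inequality (20) |

## B PROOFS FOR SYMMETRIC GEOMETRY

### B.1 Proof of Lemma 1

At $S=dP$, the classes other than the query's receive total attention $U=U(d,W)$. They share it in proportions $\nu_j=w_j/(1-W)$, which do not depend on $d$. (If $W=1$, then $U=0$ and we take $\nu$ uniform.) Hence $\|a_k\|^2=\kappa U^2$ with $\kappa=1+\sum_{j\ne k}\nu_j^2\in[\frac K{K-1},2]$. This gives the loss formula.

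Relabeling the classes preserves the loss and fixes $dP$. The gradient $H$ at $dP$ is therefore a combination of $I$ and $\mathbf 1\mathbf 1^\top$, and $\mathbf 1^\top H=0$ forces $H=hP$. Since $\partial_dU=-U(1-U)$,

$$
(K-1)h=\langle H,P\rangle=\partial_d\,\mathcal L(dP)=-\sigma^2\,\mathbb E[\kappa\,g(d,W)].
$$

Finally, $GPG=\gamma^2P$, so (2) sends $dP$ to $(d-\eta\gamma^2h)P$. ∎

### B.2 Proof of Lemma 2

We have $|(\log\phi)'|=|u-2\alpha|\le2$ and $\phi\le4/27<1/6$. On the interval $[s,s+b\phi(s)]$, the function $\Psi'=1/\phi$ thus stays within a factor $e^{b/3}$ of $1/\phi(s)$. Integrating gives (7). The last claim follows from $e^{2/3}<2$. ∎

### B.3 Proof of Lemma 3

Write $g(d,w)=w\,r(w)$, where

$$
r(w)=e^d\,(1-w)^2\,\big(1+(e^d-1)w\big)^{-3}.
$$

The factors are nonnegative, nonincreasing, and convex on $[0,1]$, so $r$ is convex. The weight $KW$ has mean one, and $\mathbb E[KW\cdot W]=\bar w$. Jensen's inequality under this weight gives

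$$
\mathbb E\,g(d,W)=\tfrac1K\mathbb E[KW\,r(W)]\ge\tfrac1K\,r(\bar w)=\frac{g(d,\bar w)}{K\bar w},
$$

which is (9).

Let $n=NW$. The case $n=0$ contributes $(1-1/K)^N$ to $\mathbb EU^2$. For $n\ge1$,

$$
U^2\le\frac{N^2e^{-2d}}{n^2}\le\frac{6N^2e^{-2d}}{(n+1)(n+2)} .
$$

The identity $\binom Nn\frac1{(n+1)(n+2)}=\binom{N+2}{n+2}\frac1{(N+1)(N+2)}$ and the binomial theorem give $\mathbb E\frac1{(n+1)(n+2)}\le K^2/N^2$. This proves (10). ∎

### B.4 Proof of Theorem 1

In this proof, put $s_t=d_t+\log\frac{\bar w}{1-\bar w}$. Since $N>K$,

$$
e^{s_0}=\frac{N+K-1}{(K-1)(N-1)}\in\Big[\frac1{K-1},\frac2{K-1}\Big].
$$

By (5), $d_t\ge0$. Then $\kappa\ge\frac K{K-1}$ and (9) give $s_{t+1}\ge s_t+\frac\beta2\phi(s_t)$. Apply Lemma 2 with $b=\beta/2$, and integrate the bound $\Psi'(s)\le4(e^{-s}+e^{2s})$:

$$
\frac{\beta t}4\le\Psi(s_t)-\Psi(s_0)\le4e^{-s_0}+2e^{2s_t}\le4(K-1)+\frac{8e^{2d_t}}{(K-1)^2}.
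$$

Thus $\eta\sigma^2\gamma^2Kt\le16K^3+32e^{2d_t}$. For $t$ as in (11), it follows that $e^{2d_t}\ge12K^2\sigma^2/\epsilon$. Now $\kappa\le2$, (5), and (10) give (11).

Condition (4) implies $e^{-N/(12K)}\le\frac1{100}\min\{1,\epsilon/\sigma^2\}$. Hence $N>K$ and $\sigma^2(1-1/K)^N\le\sigma^2e^{-N/K}\le\epsilon/2$. Condition (3) gives $\beta\le4$ and $K^2/(\eta\sigma^2\gamma^2)\ge1$, and the latter absorbs the rounding of $t$ in (12). ∎

### B.5 Proof of Theorem 2

With $s_t=d_t-\log(K-1)$, Lemma 1 reads

$$
s_{t+1}=s_t+\beta\phi(s_t),\qquad \mathcal L_t=\frac{\sigma^2K}{2(K-1)}\,u(s_t)^2 .
$$

The loss decreases in $s$. It equals $\sigma^2/q_{\rm init}$ at $s_0$, $\sigma^2/q_{\rm tail}$ at $0$, and $\epsilon$ at $s_\epsilon$. This proves (a). It also shows that $s_0<s_\epsilon\le0$ in case (b), so that $T_\epsilon\le T_{\mathrm I}$, and that $s_\epsilon>0$ in case (c).

By Lemma 2, the points $\Psi(s_t)$ have spacings in $[\beta e^{-\beta/3},\beta e^{\beta/3}]\subset[\beta/2,2\beta]$. Exactly $T_\epsilon$ of them lie in $[\Psi(s_0),\Psi(s_\epsilon))$, starting at its left endpoint. This proves (d). In case (b), (8) puts the length of this interval between $K-1-R_\epsilon$ and $8(K-1-R_\epsilon)$, which proves (13).

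In case (c), exactly $T_\epsilon-T_{\mathrm I}$ of the points lie in $[\Psi(0),\Psi(s_\epsilon))$. If this interval has length $D$, their number is between $D/(2\beta)-1$ and $2D/\beta+1$. By (8), $\frac12(Y_\epsilon-4)\le D\le2(Y_\epsilon-4)$, which gives the inequalities in (14). The identity follows from $Y_\epsilon-4=\frac{K(q-q_{\rm tail})}{2(K-1)}$ and $\sigma^2=q\epsilon$. ∎

## C PROOFS FOR GENERAL GEOMETRY

We write $\pi=\pi_{\cdot|k}$ when the column $k$ is fixed. Since $\partial\pi/\partial S_{jk}=\pi_j(e_j-\pi)$,

$$
H_{jk}=p_k\pi_j(e_j-\pi)^\top\Sigma a_k,\qquad H_{kk}=-p_k\alpha_k\,a_k^\top\Sigma a_k. \tag{17}
$$

### C.1 Proof of Theorem 3

Move column $k$ of $S$ along a direction $x$. With $y_j=x_j-\pi^\top x$ and $v=\sum_j\pi_jy_j^2\le\|x\|^2$, the derivatives are $\dot\pi_j=\pi_jy_j$ and $\ddot\pi_j=\pi_j(y_j^2-v)$. Hence $\|\dot\pi\|^2\le v$ and $\|\ddot\pi\|\le2v$. Since $\|a_k\|\le\sqrt2$, the second derivative of the loss is

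$$
p_k\big(\dot\pi^\top\Sigma\dot\pi+a_k^\top\Sigma\ddot\pi\big)\le4p_k\Lambda\|x\|^2.
$$

The loss is a sum over columns, so $\mathcal L(S+X)\le\mathcal L(S)+\langle H,X\rangle+2\Lambda p_{\max}\|X\|_F^2$. Put $B=G^{1/2}H_tG^{1/2}$ and take $X=-\eta G^{1/2}BG^{1/2}$. Then

$$
\mathcal L_t-\mathcal L_{t+1}\ge\eta\big(1-2\eta\Lambda p_{\max}\|G\|_{\rm op}^2\big)\|B\|_F^2\ge\tfrac\eta2\|B\|_F^2, \tag{18}
$$

which is the first inequality in (16).

The columns of $HG^{1/2}$ are orthogonal to $\mathbf 1$, so $\|B\|_F^2\ge\lambda_\perp\|HG^{1/2}\|_F^2\ge\omega\|H\|_F^2$. If $H\mathbf 1=0$, the last step gives $\lambda_\perp^2$ in place of $\omega$. By (17),

$$
2\big(\min_k\alpha_k\big)\mathcal L\le-\operatorname{tr}H=-\langle P,H\rangle\le\sqrt{K-1}\,\|H\|_F,
$$

which completes (16).

The majority claim follows from monotonicity of the loss and $\mathcal L\ge\frac12p_{\min}\lambda(1-\alpha_k)^2$. Finally, $\mathcal L_t-\mathcal L_{t+1}\ge C\mathcal L_t^2$ implies $\mathcal L_{t+1}^{-1}\ge\mathcal L_t^{-1}+C$. Under majority, (16) gives $C=\eta\omega/(2(K-1))$, and summing proves the time bound. ∎

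### C.2 Signs and Routing Time

Assume balanced prompts and $\Sigma=\sigma^2P$. Let $\Omega$ be the set of scores whose gaps $S_{kk}-S_{jk}$ are all nonnegative. Put $u_k=1-\alpha_k$ and $A_k=-H_{kk}$.

On $\Omega$ we have $\alpha_k=\max_j\pi_j\ge1/K$ and $\|\pi\|^2\le\alpha_k$. Hence $u_k^2\le\|a_k\|^2=1-2\alpha_k+\|\pi\|^2\le u_k$. For $j\ne k$, (17) gives $H_{jk}=\sigma^2p_k\pi_j(\pi_j+\alpha_k-\|\pi\|^2)$. Using $\mathbf 1^\top H=0$, we obtain on $\Omega$

$$
H_{jk}\ge0\quad(j\ne k),\qquad \sum_{j\ne k}H_{jk}=A_k,\qquad \sigma^2p_k\alpha_ku_k^2\le A_k\le\tfrac14\sigma^2p_k. \tag{19}
$$

The log-odds of class $k$ is $s_k=-\log\sum_{j\ne k}e^{S_{jk}-S_{kk}}$. A common lower bound on the changes of the gaps in column $k$ is therefore a lower bound on the change of $s_k$. Initially $s_k=-\log(K-1)$, and $\Psi(0)-\Psi(-\log(K-1))\le8(K-2)$ by (8). Lemma 2 now gives the following estimate.

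**Routing bound.** *Let $0<b\le2$. If every gap in column $k$ gains at least $b\phi(s_k)$ per step while $s_k<0$, then class $k$ reaches majority within $\lceil16(K-2)/b\rceil$ steps.*

### C.3 Proof of Theorem 4

Suppose $S_t\in\Omega$, as holds at $t=0$. Each entry of $GHG-H$ is a combination of entries of $H$ with coefficients of modulus at most $\bar\rho$. By (19), its modulus is at most $\bar\rho\sum_m2A_m\le\bar\rho\sigma^2/2$. Since $\bar\rho\le p_k\alpha_k/9$, every gap in column $k$ changes by at least

$$
\eta\big(A_k-\bar\rho\sigma^2\big)\ge\eta\sigma^2p_k\alpha_k\big(u_k^2-\tfrac19\big). \tag{20}
$$

If $u_k\ge1/3$, no gap in that column decreases. If $u_k<1/3$, then $s_k>\log2$, and $s_k$ falls by at most $\eta\sigma^2/9\le1/54$. The new $\alpha_k$ then exceeds $1/2$, so the diagonal score is still maximal. Thus $S_{t+1}\in\Omega$, and no class ever loses majority.

While $s_k<0$ we have $u_k>1/2$, so (20) is at least $\frac12\eta\sigma^2p_{\min}\phi(s_k)$. The routing bound gives the stated time. The loss bounds follow from (16) with $\alpha_k\ge1/K$, by summing reciprocals as in C.1. Gershgorin's theorem gives $\lambda_\perp\ge\lambda_{\min}(G)\ge1-(K-1)/(9K^2)\ge17/18$. ∎

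### C.4 Proof of Theorem 5

The loss, $G$, and the initial scores are invariant under the group. By induction, so are $S_t$ and $H_t$. Transitivity makes all $A_k$ equal to one value $A$, and it makes $G\mathbf 1$ and $H\mathbf 1$ constant vectors. Since $\mathbf 1^\top H=0$, it follows that $H\mathbf 1=0$ and

$$
GHG=(\gamma I+E)H(\gamma I+E).
$$

On $\Omega$, (19) bounds every entry of $H$ in modulus by $A$. Every entry of $GHG-\gamma^2H$ therefore has modulus at most $(2c+c^2)\gamma^2A$. Each gap in column $k$ gains at least

$$
\eta\gamma^2\theta A\ge b\,\phi(s_k)>0,\qquad b=\theta\eta\sigma^2\gamma^2/K .
$$

By induction, the iterates stay in $\Omega$ and all gaps increase, so majority persists once reached. Since $\lambda_{\perp,\max}\ge\gamma-\|E\|_{\rm op}\ge4\gamma/5$, we have $b<2$, and the routing bound gives the stated time.

Finally, $G$ preserves $\mathbf 1^\perp$, and the rows and columns of $H$ lie in that subspace. The derivation of (18) thus holds with $\lambda_{\perp,\max}$ in place of $\|G\|_{\rm op}$. With $p_{\max}=1/K$ and $\Lambda=\sigma^2$, the assumed step gives (16) with $\lambda_\perp^2$ in place of $\omega$. Inserting $\alpha_k\ge1/2$ completes the proof. ∎
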